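\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\Qq}{\operatorname{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\lb}{{\boldsymbol{\ell}}}
\newcommand{\ov}{\overline}

\begin{document}

\title{Exact variable selection in sparse nonparametric models\\ under pointwise smoothness constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse sum of $k$-variate functions of $d$ variables is observed in Gaussian white noise of intensity $\eps$. Stepanova and Turcicova found the sharp boundary for identifying its nonzero components when their derivatives of order $\sigma$ are bounded in mean square. For integer $\sigma$, we ask how far the boundary can be lowered if the same bound holds at every point. Suppose that $\log\binom dk=o(\log\eps^{-1})$ and $k=o(d)$. For every fixed $k$, the boundary can be strictly lowered. If $k\to\infty$, it cannot be lowered to first order: the critical $L_2$-norm of a component is asymptotically the same for the two classes. If moreover $k\log k=o(\log\eps^{-1})$, then for $\sigma\ge2$ the boundary is unchanged in its sharp form, which fixes the critical norm up to a factor $1+o(1/k)$. For $\sigma=1$, that is, for Lipschitz components, its constant is multiplied by no less than $e^{-1/8}$ in the same range. The lower bounds use a new prior, built from near-extremal functions of a Wirtinger-type inequality and from a tiling of $\R^k$ by spherical cubes.

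\medskip
\textit{2020MSC}: Primary: 62G08, Secondary: 62C20, 62G20
\end{abstract}

\section{Introduction}

Consider the Gaussian white noise model $X_\eps=f+\eps W$ on $[0,1]^d$, where $\eps\to0$ and $d=d_\eps\to\infty$. Let $\mathcal U_{k,d}$ be the family of $k$-element subsets of $\{1,\dots,d\}$, and suppose that
\begin{equation}\label{model}
f(t)=\sum_{u\in\mathcal U_{k,d}}\eta_uf_u(t_u),\qquad t_u=(t_j)_{j\in u},\quad \eta_u\in\{0,1\},
\end{equation}
where the components obey the ANOVA side conditions
\begin{equation}\label{orth}
\int_0^1f_u(t_u)\,dt_j=0,\qquad j\in u.
\end{equation}
Put $N=\binom dk$ and $L=\log N$. Throughout, $N\to\infty$, and exactly $s=\lfloor N^{1-\beta}\rfloor$ of the $\eta_u$ equal one, where $\beta\in(0,1)$ is fixed. The task is to recover $\etab=(\eta_u)$.

Stepanova and Turcicova \cite{ST} solved this problem for components that lie in the unit Sobolev ball of smoothness $\sigma$ and have $L_2$-norm at least $r$. They treat both fixed and growing $k$, and assume that $L=o(\log\eps^{-1})$. Their selection boundary is
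\begin{equation}\label{boundary}
a(r)=b\sqrt L,\qquad b=\sqrt2\,(1+\sqrt{1-\beta}),
\end{equation}
where, with $V_k$ the volume of the unit ball of $\R^k$,
\begin{equation}\label{a}
a^2(r)=\frac{(2\pi)^k}{V_k}\,\frac{1+2\sigma/k}{(1+4\sigma/k)^{1+k/(2\sigma)}}\;r^{4+k/\sigma}\eps^{-4}.
\end{equation}
(In \cite{ST}, following \cite{IS05}, this is the asymptotic value of an extremal problem. We take it as a definition.)

On the Sobolev ball no selector can beat (\ref{boundary}). However, that ball only controls derivatives on average, and for $k\ge2\sigma$ its members need not even be bounded. The prior behind the lower bound of \cite{ST} attaches independent signs to Fourier coefficients and comes with no pointwise control. One may therefore hope to select weaker components if they are known to be Lipschitz, or to have bounded derivatives of order $\sigma$, especially for large $k$.

We show that this hope is justified for each fixed $k$ and fails as $k\to\infty$. In the whole range of growing $k$ treated in \cite{ST}, and for every integer $\sigma\ge1$, the critical norm under the pointwise constraint is asymptotically equal to the solution of (\ref{boundary}), which is
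\begin{equation}\label{rstar}
r^*\sim\Big(\frac{e}{2\pi k}\Big)^{\sigma/2}(\eps^4L)^{\sigma/(4\sigma+k)}.
\end{equation}
Since $a(r)$ is proportional to $r^{2+k/(2\sigma)}$, the constant $b$ in (\ref{boundary}) is a much finer matter: it fixes $r$ up to a factor $1+o(1/k)$. When $k\log k=o(\log\eps^{-1})$, we prove that this constant too is unchanged for $\sigma\ge2$, and that for $\sigma=1$ it remains at least $e^{-1/8}b>0.88\,b$.

Sharp selection boundaries for $k=1$ are due to Ingster and Stepanova \cite{ISt} and Butucea and Stepanova \cite{BS}. Detection of Sobolev functions of a growing number of variables was studied by Ingster and Suslina \cite{IS05,IS15}, and variable selection with a growing intrinsic dimension by Comminges and Dalalyan \cite{CD}. Related recent work includes components of several orders \cite{ST2}, detection rates in sparse additive models \cite{KG}, and testing rates with prescribed small errors \cite{Kim}. The smoothness classes in these papers are ellipsoids. For H\"older balls in fixed dimension, testing rates go back to Ingster \cite{I93}, and exact constants for separation in the supremum norm to Lepski and Tsybakov \cite{LT}. We know of no earlier sharp boundary for a H\"older-type ball with $L_2$-separation in growing dimension.

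The classical prior for H\"older balls puts a bump with a random sign into each cube of a grid, and it is not adequate here. A typical point of a unit cube in $\R^k$ is at distance of order $1/k$ from the boundary, and this costs a factor of order $k^{\sigma/2}$ compared with (\ref{rstar}). We replace cubes by the tiles of Kindler, O'Donnell, Rao and Wigderson \cite{KORW}; such tilings were used in statistics, for a different purpose, in \cite{HIKLY}. We replace bumps by oscillating functions whose $\sigma$th gradient has almost constant length. Their construction is the main step.

\subsection{Regularity conditions}

Let $\sigma\ge1$ be a fixed integer. For a function $g$ on $\R^k$, let $\nabla^jg$ be the array of its partial derivatives of order $j$, with Euclidean length
\[
|\nabla^jg|=\Big(\sum_{i_1=1}^k\cdots\sum_{i_j=1}^k(\partial_{i_1}\cdots\partial_{i_j}g)^2\Big)^{1/2}.
\]
For $2\le p\le\infty$, denote by $\mathcal F_p(r)$ the set of functions $g$ on the torus $\R^k/\Z^k$ that satisfy (\ref{orth}) and
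\[
\big\|\,|\nabla^\sigma g|\,\big\|_p\le1,\qquad \|g\|_2\ge r,
\]
with derivatives understood in the weak sense. These sets decrease in $p$ and in $r$. The class of \cite{ST} is $\mathcal F_2(r)$. For $p=\infty$ the constraint says that the map $\nabla^{\sigma-1}g$ is $1$-Lipschitz for the Euclidean norms.

Let $\mathring\Z=\Z\setminus\{0\}$, and let $\theta_\lb$ be the coefficients of $g$ in the product basis of sines and cosines. Condition (\ref{orth}) means that $\theta_\lb=0$ unless $\lb\in\mathring\Z^k$. Also, $\int|\nabla^\sigma g|^2=\sum c_\lb^2\theta_\lb^2$ with $c_\lb=|2\pi\lb|^\sigma$.

\subsection{Problem statement}

Model (\ref{model}) is equivalent to the sequence model
\begin{equation}\label{seq}
X_{u,\lb}=\eta_u\theta_\lb(u)+\eps\xi_{u,\lb},\qquad \lb\in\mathring\Z^k,\quad u\in\mathcal U_{k,d},
\end{equation}
with independent standard normal $\xi_{u,\lb}$. The minimax Hamming risk is
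\[
\mathcal R_p(r)=\inf_{\tilde\etab}\ \sup_{\etab}\ \sup_{f_u\in\mathcal F_p(r)}\E\sum_u|\tilde\eta_u-\eta_u|,
\]
where a supremum over the empty set is zero. It decreases in $p$ and in $r$. Exact selection is possible if $\mathcal R_p(r)\to0$.

The growth of $d$ and $k$ will be restricted through the quantity
\[
D=\eps^{-2/(2\sigma+k)}L^{-1/k},
\]
by one of the conditions
\[
\text{(A)}\quad D\to\infty,\qquad\qquad\text{(B)}\quad D/k^{20}\to\infty.
\]
For fixed $k$, both mean that $L=o(\eps^{-2k/(2\sigma+k)})$. In general, $L\ge k\log(d/k)$ and $k\log D\ge\frac{2}{2\sigma+1}\log\eps^{-1}-\log L$. Hence the assumptions $k=o(d)$ and $L=o(\log\eps^{-1})$ of \cite{ST} imply (A). They imply (B) if also $k\log k=o(\log\eps^{-1})$, which is automatic when $d\ge k^{1+\gamma}$ for some fixed $\gamma>0$.

Put $R=(\eps^4L)^{-1/(4\sigma+k)}$. Then $R^k/L=D^{k(4\sigma+2k)/(4\sigma+k)}$, so under (A), for small $\eps$,
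\begin{equation}\label{RD}
R^k\ge D^kL.
\end{equation}
We have $V_k^{1/k}\sim\sqrt{2\pi e/k}$ as $k\to\infty$. This gives (\ref{rstar}), and shows that $a(r)\asymp\sqrt L$ implies $r^{-1/\sigma}\asymp\sqrt k\,R$, uniformly in $k$.

\subsection{Notation}

Limits are taken as $\eps\to0$ unless stated otherwise. The positive constants $c,C$ may change from line to line. They may depend on $\sigma$, $\beta$ and other fixed parameters, but not on $\eps$, $d$, $k$ or the parameter $\delta$ below. For a periodic function $F(x)=\sum_\xi\hat F(\xi)e^{i\xi\cdot x}$, we write $\ov F$ for its mean over a period, and call $\xi$ a \emph{frequency} of $F$ if $\hat F(\xi)\ne0$.

The length $|\nabla^jg|$ does not depend on the choice of orthonormal coordinates. The Leibniz and chain rules give the dimension-free bounds
\begin{equation}\label{rules}
|\nabla^j(gh)|\le\sum_{i=0}^j\binom ji|\nabla^ig|\,|\nabla^{j-i}h|,\qquad
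|\nabla^j\psi(g)|\le\sum_{\mathcal P}|\psi^{(\#\mathcal P)}(g)|\prod_{I\in\mathcal P}|\nabla^{\#I}g|,
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$. The second bound has an obvious analogue when $\psi$ has a fixed number of arguments.

\section{Construction of a least favourable prior}\label{sec:prior}

If all frequencies of a periodic function $F$ have length at least one, then
\[
\ov{F^2}\le\ov{|\nabla^\sigma F|^2}\le\sup|\nabla^\sigma F|^2.
\]
A plane wave loses a factor of two in the second inequality. Our key lemma says that in high dimension both inequalities can be almost equalities at once. Put
\[
\kappa_1=1/2,\qquad\kappa_\sigma=0\quad\text{for }\sigma\ge2.
\]

\begin{lemma}\label{profile}
Fix $\kappa>\kappa_\sigma$. For all large $k$ and all $\delta\in[k^{-2},1]$, there is a smooth periodic function $F:\R^k\to\R$ whose frequencies all have length at least one, and such that
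\[
|\nabla^\sigma F|\le1,\qquad|\nabla^jF|\le C/\delta\quad(0\le j<\sigma),\qquad\ov{F^2}\ge1-\kappa/k-C\delta.
\]
\end{lemma}

To cut $F$ into independent pieces, we use a smooth version of the tile from \cite{KORW}.

\begin{lemma}\label{window}
For all $k\ge1$ and $\delta\in(0,1]$, there is a smooth compactly supported function $w:\R^k\to[0,1]$ whose integer translates have disjoint supports, and such that
\[
1-8\pi\delta\le\int w^2\le1,\qquad|\nabla^jw|\le C(\sqrt k/\delta)^j\quad(1\le j\le\sigma).
\]
\end{lemma}

Let $k\to\infty$, assume (A), and fix $\alpha>0$ and $\kappa>\kappa_\sigma$. Take $F$ and $w$ from the two lemmas, with the following choice of parameters:
\begin{equation}\label{param}
\delta=\max(k^{-2},D^{-1/20}),\qquad K=2\lceil1/\delta\rceil,\qquad M=K\lfloor\delta^3R/K\rfloor,\qquad J=(M/K)^k.
\end{equation}
Then $\delta\to0$. By (\ref{RD}), $\delta^4R\to\infty$, and so $J\ge(c\delta^4R)^k$. Define $\lambda$ and $\nu$ by
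\begin{equation}\label{lambda}
\nu=V_k\Big(\frac{\lambda}{2\pi}\Big)^k,\qquad\frac{e^{k\delta}\lambda^{-4\sigma}}{\eps^4\nu}=\alpha^2L.
\end{equation}
Thus $\lambda\sim\sqrt{2\pi k/e}\,R$ and $\nu^{1/k}\sim R$.

Let $O$, $z$ and $U$ be independent, where $O$ is a uniformly distributed orthogonal matrix, $z$ is uniform on a period of $F$, and $U$ has density $p_k(x)$ proportional to $xe^{-x}$ on $[0,k]$. With $\rho=e^{-U/k}\in[1/e,1]$, consider the stationary random function
\[
g(t)=(\lambda\rho)^{-\sigma}F(\lambda\rho\,Ot+z),\qquad t\in\R^k.
\]
It satisfies $|\nabla^\sigma g|\le1$ and $|\nabla^jg|\le C\delta^{-1}\lambda^{j-\sigma}$ for $j<\sigma$. The $j$th gradient of $w(Mt)$ has length at most $C(M\sqrt k/\delta)^j\le C(\delta^2\lambda)^j$. By (\ref{rules}), there is a constant $C_0$ such that
\[
h(t)=(1+C_0\delta)^{-1}w(Mt)\,g(t)\qquad\text{satisfies}\qquad|\nabla^\sigma h|\le1.
\]
The translates of the support of $w(M\,\cdot)$ by $M^{-1}\Z^k$ are disjoint. We may therefore regard $h$ as a function on the torus, where its $M^k$ translates have disjoint supports.

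To enforce (\ref{orth}), let $\zeta_1,\dots,\zeta_k$ be independent of each other and of $h$, each uniform on the vectors in $\{-1,1\}^K$ with zero sum. Define the \emph{block}
\[
\Phi(t)=\sum_{x\in\{1,\dots,K\}^k}\zeta_1(x_1)\cdots\zeta_k(x_k)\,h(t-x/M).
\]
Its law is symmetric, because that of $\zeta_1$ is. Finally, take $J$ independent copies $\Phi_y$ of $\Phi$ and put
\begin{equation}\label{prior}
f_*(t)=\sum_{y\in\{1,\dots,M/K\}^k}\Phi_y(t-Ky/M).
\end{equation}
The $J$ summands are supported in disjoint nonrandom sets. The law of $f_*$ is our prior for an active component.

\begin{lemma}\label{properties}
Let $k\to\infty$ and assume {\rm(A)}. Then, for small $\eps$, the following hold.
\begin{enumerate}
\item[\rm(i)] Every realization of $f_*$ is smooth and satisfies {\rm(\ref{orth})} and $|\nabla^\sigma f_*|\le1$.
\item[\rm(ii)] $\|\Phi\|_2^2\le\tau\eps^2$ for a nonrandom $\tau\to0$ with $J\tau^3=o(L)$.
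\item[\rm(iii)] If $\Phi'$ is an independent copy of $\Phi$, then $\dfrac{J}{2\eps^4}\E(\Phi,\Phi')^2\le(\alpha^2+o(1))L$.
\item[\rm(iv)] There is a nonrandom $r_0$ such that $N\Pp(\|f_*\|_2<r_0)\to0$ and
\[
a(r_0)=\alpha\sqrt L\,\exp\Big(-\frac{\kappa}{4\sigma}+o(1)+O(k\delta)\Big).
\]
\end{enumerate}
\end{lemma}

The lemmas are proved in Section \ref{sec:lemmas}.

\section{Main results}

We first record the upper bound that serves as a benchmark. In substance it is Theorems 1 and 3 of \cite{ST}, where it is attained without knowledge of $\beta$. We include a short proof for known $\beta$, because we need it under (A) and with the explicit function (\ref{a}).

\begin{theorem}\label{upper}
Let $\sigma\ge1$ be an integer and assume {\rm(A)}. If $\liminf a(r)/\sqrt L>b$, then $\mathcal R_p(r)\to0$ for all $2\le p\le\infty$.
\end{theorem}

\subsection{The case of fixed $k$}

In fixed dimension, the pointwise constraint allows exact selection strictly below (\ref{boundary}).

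\begin{theorem}\label{fixed}
For all fixed integers $k,\sigma\ge1$ there is a number $c(\sigma,k)<1$ with the following property. If {\rm(A)} holds and $\liminf a(r)/\sqrt L>c(\sigma,k)\,b$, then $\mathcal R_\infty(r)\to0$.
\end{theorem}

The number $c(\sigma,k)$ comes from a compactness argument and is not explicit.

\subsection{The case of growing $k$}

The next two theorems are the main results. The first shows that the gain in Theorem \ref{fixed} disappears as $k\to\infty$ when $\sigma\ge2$, and stays small when $\sigma=1$.

\begin{theorem}\label{sharp}
Let $\sigma\ge1$ be an integer, let $k\to\infty$, and assume {\rm(B)}. Suppose that
\[
\limsup_{\eps\to0}\frac{a(r)}{\sqrt{\log\binom dk}}<
\begin{cases}
\sqrt2\,(1+\sqrt{1-\beta}),&\sigma\ge2,\\[2pt]
e^{-1/8}\sqrt2\,(1+\sqrt{1-\beta}),&\sigma=1.
\end{cases}
\]
Then the maximum of $\Pp(\tilde\etab\ne\etab)$ over $\etab$ and over components in $\mathcal F_\infty(r)$ tends to one for every selector $\tilde\etab$. In particular, $\liminf\mathcal R_p(r)\ge1$ for all $2\le p\le\infty$.
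\end{theorem}

Thus, for $\sigma\ge2$ and under these assumptions, (\ref{boundary}) is the sharp selection boundary for all the classes $\mathcal F_p$, $2\le p\le\infty$. Under the weaker condition (A) we still obtain the exact asymptotics of the critical norm, now including the Lipschitz case.

\begin{theorem}\label{radius}
Let $\sigma\ge1$ be an integer, let $k\to\infty$, and assume {\rm(A)}. Let $r^*$ be as in {\rm(\ref{rstar})} and let $2\le p\le\infty$. If $\liminf r/r^*>1$, then $\mathcal R_p(r)\to0$. If $\limsup r/r^*<1$, then $\liminf\mathcal R_p(r)\ge1$.
\end{theorem}

\begin{remark}
In terms of the exact solution $r^*$ of {\rm(\ref{boundary})}, Theorem {\rm\ref{sharp}} rules out exact selection at $r=(1-\gamma/k)r^*$ for every fixed $\gamma>0$ if $\sigma\ge2$, and for every fixed $\gamma>1/4$ if $\sigma=1$.
\end{remark}

\begin{remark}
The difference between $\sigma=1$ and $\sigma\ge2$ enters in Step {\rm1} of the proof of Lemma {\rm\ref{profile}}. For the Gaussian wave in $m$ variables used there, the squared length of the $\sigma$th gradient has variance of order $m^{-\sigma}$, and this is $o(1/m)$ only for $\sigma\ge2$. We do not know whether the factor $e^{-1/8}$ is optimal. Nor do we determine the sharp constant when {\rm(A)} holds and {\rm(B)} fails.
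\end{remark}

\section{Proof of Theorems}

\textit{Proof of Theorem \ref{upper}.}
By monotonicity we may assume that $a(r)\asymp\sqrt L$. We use the classical weights of Ermakov \cite{Erm}, as do \cite{IS05,ST}. Put
\[
T^2=\frac{1+4\sigma/k}{r^2},\qquad\omega_\lb=\Big(1-\frac{c_\lb^2}{T^2}\Big)_+,\qquad S_u=\sum_{\lb\in\mathring\Z^k}\omega_\lb\big((X_{u,\lb}/\eps)^2-1\big).
\]
Attach to each $\lb\in\mathring\Z^k$ the unit lattice cube whose farthest point from the origin is $\lb$. These cubes do not overlap, so
\[
\sum\omega_\lb^2\le\int_{\R^k}\Big(1-\frac{|2\pi x|^{2\sigma}}{T^2}\Big)_+^2dx
=V_k\Big(\frac{T^{1/\sigma}}{2\pi}\Big)^k\frac{8\sigma^2}{(k+2\sigma)(k+4\sigma)}=:\Sigma.
\]
We have $\Sigma^{1/k}\asymp R$, and therefore $\Sigma/L\ge(cD)^k\to\infty$ by (\ref{RD}). For an active component in $\mathcal F_2(r)$,
\begin{equation}\label{mean}
\mu:=\E S_u=\eps^{-2}\sum\omega_\lb\theta_\lb^2\ge\eps^{-2}(r^2-T^{-2})=\sqrt{2\Sigma}\,a(r),
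\end{equation}
while $\mu=0$ for an inactive one. Since $0\le\omega_\lb\le1$, the moment generating function of the noncentral chi-square law gives
\[
\log\E e^{zS_u}\le z^2\Sigma(1+C|z|)+\frac{z\mu}{1-2z},\qquad|z|\le1/4.
\]
By assumption, there is $\gamma>0$ such that, for small $\eps$, all active components satisfy
\begin{equation}\label{suff}
\mu\ge(b+2\gamma)\sqrt{2\Sigma L}.
\end{equation}
Put $x_0=\sqrt2+\gamma$ and $x_1=\sqrt{2(1-\beta)}+\gamma$, so that $x_0+x_1=b+2\gamma$. Select $u$ when $S_u>x_0\sqrt{2\Sigma L}$. Apply Chernoff's bound with $z=x_0\sqrt{L/(2\Sigma)}$ to inactive components, and with $z=-x_1\sqrt{L/(2\Sigma)}$ to active ones. The Hamming risk is then at most
\[
N\cdot N^{-x_0^2/2+o(1)}+N^{1-\beta}\cdot N^{-x_1^2/2+o(1)},
\]
which tends to zero. \qed

\medskip
\textit{Proof of Theorem \ref{fixed}.}
We claim that there is $\gamma_0=\gamma_0(\sigma,k)\in(0,1)$ such that, for all $T>0$ and all functions $g$ on the torus with $|\nabla^\sigma g|\le1$ and $T^2\|g\|_2^2\le2+4\sigma$,
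\begin{equation}\label{gap}
\sum\min(c_\lb^2,T^2)\,\theta_\lb^2\le1-\gamma_0.
\end{equation}
Assume this for the moment, and keep the notation of the previous proof. For $g\in\mathcal F_\infty(r)$,
\[
\sum\omega_\lb\theta_\lb^2=\|g\|_2^2-T^{-2}\sum\min(c_\lb^2,T^2)\,\theta_\lb^2\ge r^2-(1-\gamma_0)T^{-2}.
\]
Indeed, this is immediate if $\|g\|_2^2\ge r^2+T^{-2}$, and otherwise (\ref{gap}) applies. As $r^2-T^{-2}=(4\sigma/k)T^{-2}$, the bound (\ref{mean}) improves by the factor $1+\gamma_0k/(4\sigma)$. Let $c(\sigma,k)$ be the reciprocal of this factor. Then (\ref{suff}) holds under the hypothesis of the theorem, and the previous proof applies.

Suppose that the claim is false, so that the sum in (\ref{gap}) tends to one along a sequence $(g_n,T_n)$. The periodic functions $G_n(x)=T_ng_n(T_n^{-1/\sigma}x)$ satisfy
\[
|\nabla^\sigma G_n|\le1,\qquad\ov{G_n^2}\le C,\qquad\sum_\xi\min(|\xi|^{2\sigma},1)|\hat G_n(\xi)|^2\to1.
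\]
Hence $\ov{1-|\nabla^\sigma G_n|^2}\to0$ and $\sum(|\xi|^{2\sigma}-1)_+|\hat G_n(\xi)|^2\to0$. Let $H_n$ be the part of $G_n$ with frequencies $|\xi|\le1+\gamma_n$. If $\gamma_n\to0$ slowly enough, then $\ov{|\nabla^\sigma(G_n-H_n)|^2}\to0$. It follows that
\[
\ov{(|\nabla^\sigma H_n|-1)^2}\to0,\qquad\ov{|\nabla^jH_n|^2}\le C(1+\gamma_n)^{2j}\quad\text{for all }j\ge0.
\]
Translate $H_n$ by a uniform random point of a period. The result is a stationary random entire function whose second moment at $z\in\mathbb C^k$ is at most $Ce^{4|z|}$. By the mean value inequality and Montel's theorem, these random functions are tight for locally uniform convergence. Let $H$ be a subsequential limit in law. It is stationary and real on $\R^k$, and $|\nabla^\sigma H|\equiv1$ there almost surely. By analytic continuation,
\begin{equation}\label{cont}
\sum_{i_1,\dots,i_\sigma}\big(\partial_{i_1}\cdots\partial_{i_\sigma}H(z)\big)^2=1,\qquad z\in\mathbb C^k.
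\end{equation}

Fatou's lemma gives $\E|\nabla^jH(0)|^2\le C$ for all $j$. So the Taylor series of $H$ converges in mean square, and the spectral measure $\varrho$, defined by $\E H(x)H(0)=\int e^{i\xi\cdot x}d\varrho(\xi)$, is carried by the unit ball. Also $\int|\xi|^{2\sigma}d\varrho=1$. Let $\xi_0\ne0$ be a point of largest length in the support of $\varrho$, and let $z=-it\xi_0$ with $t\to\infty$. On that support, $\xi\cdot\xi_0$ is maximal only at $\xi_0$. Therefore
\begin{gather*}
I_t:=\E|H(z)|^2=\int e^{2t\xi\cdot\xi_0}d\varrho\to\infty,\\
\E\big|\nabla^\sigma H(z)-(i\xi_0)^{\otimes\sigma}H(z)\big|^2=\int|\xi^{\otimes\sigma}-\xi_0^{\otimes\sigma}|^2e^{2t\xi\cdot\xi_0}d\varrho=o(I_t).
\end{gather*}
By the Cauchy--Schwarz inequality, the expected modulus of the left side of (\ref{cont}) equals $(|\xi_0|^{2\sigma}+o(1))I_t$, which tends to infinity. This contradiction proves (\ref{gap}). \qed

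\medskip
\textit{Proof of Theorem \ref{sharp}.}
Fix $\alpha\in(0,b)$ and $\kappa>\kappa_\sigma$. Until the last paragraph of the proof we use only (A). Let the set of active indices be uniform among the $s$-element subsets of $\mathcal U_{k,d}$, and let the active components be independent copies of (\ref{prior}).

By Lemma \ref{properties}(i), the coefficients of $f_*$ outside $\mathring\Z^k$ vanish. Adding pure noise coordinates to (\ref{seq}), we may thus assume that for each $u$ we observe $X_u=\eta_uf_u+\eps W_u$, with independent white noises $W_u$ on the $k$-dimensional torus. Let $\Pp_0$ and $\Pp_1$ be the laws of $X_u$ for an inactive and an active $u$. The blocks are independent and have disjoint supports, so
\[
\Lambda:=\frac{d\Pp_1}{d\Pp_0}=\prod_y(1+\Delta_y),
\]
where the $J$ factors are i.i.d.\ under $\Pp_0$. By the symmetry of $\Phi$, each is distributed as
\[
1+\Delta=\E_\Phi\Big[e^{-\|\Phi\|_2^2/(2\eps^2)}\cosh\big(W_u(\Phi)/\eps\big)\Big].
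\]
In particular, $\E_0\Delta=0$ and $\Delta\ge e^{-\tau/2}-1\ge-1/2$. For a standard normal $\xi$ and $|t|\le1$, the $L_3$-norm of $e^{-t^2/2}\cosh(t\xi)-1$ is at most $Ct^2$. By Minkowski's inequality, $\E_0|\Delta|^3\le C\tau^3$. Also $\E_0\Delta^2=\E\cosh\big((\Phi,\Phi')/\eps^2\big)-1$, and $|(\Phi,\Phi')|\le\tau\eps^2$. Lemma \ref{properties}(ii),(iii) now gives
\begin{equation}\label{moments}
J\E_0\Delta^2\le(\alpha^2+o(1))L,\qquad J\E_0|\Delta|^3=o(L).
\end{equation}

Put $\vartheta=\sqrt2/b\in(0,1)$, and let $\Qq$ be the law with density $\prod_y(1+\vartheta\Delta_y)$ with respect to $\Pp_0$. For $j\in\{0,1\}$, let $l_j(x)=\log\frac{1+\vartheta x}{1+jx}$. Uniformly in $x\ge-1/2$,
\[
|l_j(x)|\le C|x|,\qquad(1+\vartheta x)\,l_j(x)=(\vartheta-j)x+\tfrac12(\vartheta-j)^2x^2+O(|x|^3).
\]
By (\ref{moments}), under $\Qq$ the variable $\log(d\Qq/d\Pp_j)=\sum_yl_j(\Delta_y)$ has mean at most $(\frac12(\vartheta-j)^2\alpha^2+o(1))L$ and variance $O(L)$. Note that $1-\vartheta=\sqrt{2(1-\beta)}/b$. By Chebyshev's inequality, every event $\mathcal A$ with $\Qq(\mathcal A)=1/2$ therefore satisfies
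\begin{equation}\label{change}
\Pp_0(\mathcal A)\ge N^{-\alpha^2/b^2+o(1)},\qquad\Pp_1(\mathcal A^c)\ge N^{-(1-\beta)\alpha^2/b^2+o(1)}.
\end{equation}

The posterior probability of a set of $s$ indices is proportional to the product of their likelihood ratios. So the probability of the event $\tilde\etab=\etab$ is maximized by selecting the $s$ indices with the largest $\Lambda(X_u)$; compare \cite{BMNT}. Break ties by independent uniform labels, which we regard as part of the observations. The resulting order has no atoms, so it has an upper set $\mathcal A$ with $\Qq(\mathcal A)=1/2$. By (\ref{change}),
\[
(N-s)\Pp_0(\mathcal A)\to\infty,\qquad s\Pp_1(\mathcal A^c)\to\infty.
\]
With probability tending to one, some inactive observation lies in $\mathcal A$ and some active one does not. The optimal rule then errs. Hence every selector errs with probability tending to one under our prior.

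By Lemma \ref{properties}(i),(iv), all active components lie in $\mathcal F_\infty(r_0)$ with probability tending to one. Consequently,
\begin{equation}\label{lower}
\inf_{\tilde\etab}\ \sup_{\etab}\ \sup_{f_u\in\mathcal F_\infty(r_0)}\Pp(\tilde\etab\ne\etab)\to1.
\end{equation}

Now assume (B). Then $k\delta\to0$ by (\ref{param}), so $a(r_0)/\sqrt L\to\alpha e^{-\kappa/(4\sigma)}$. This limit can be made arbitrarily close to $be^{-\kappa_\sigma/(4\sigma)}$, which is the constant in the theorem. For suitable $\alpha$ and $\kappa$ we thus have $r\le r_0$ for small $\eps$, and (\ref{lower}) completes the proof. \qed

\medskip
\textit{Proof of Theorem \ref{radius}.}
If $\liminf r/r^*>1$, then $a(r)/a(r^*)\to\infty$ and Theorem \ref{upper} applies. For the converse, fix any $\alpha\in(0,b)$ and $\kappa>\kappa_\sigma$. By Lemma \ref{properties}(iv),
\[
\log\frac{r_0}{r^*}=\frac{\log\big(a(r_0)/a(r^*)\big)}{2+k/(2\sigma)}=O(1/k+\delta)\to0.
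\]
If $\limsup r/r^*<1$, then $r\le r_0$ for small $\eps$. It remains to use (\ref{lower}), which was proved under (A). \qed

\section{Proof of Lemmas}\label{sec:lemmas}

\textit{Proof of Lemma \ref{profile}.}
We add up copies of one function of $m$ variables, placed on disjoint groups of coordinates. We then correct the sum twice, to make the length of its $\sigma$th gradient nearly constant, and finally truncate it.

\smallskip
\textit{Step 1: the function of $m$ variables.} We find an integer $m$ and a real trigonometric polynomial $e_0$ on $\R^m$, with frequencies in $\{\pm m^{-1/2}\}^m$ and $\ov{e_0^2}=1$, such that $v=|\nabla^\sigma e_0|^2-1$ satisfies
\begin{equation}\label{seed}
\kappa':=\tfrac14(5^\sigma-1)\,m\,\ov{v^2}<\kappa.
\end{equation}
All frequencies of $e_0$ have length one, so $\ov v=0$ automatically.

For $\sigma=1$ take $m=1$ and $e_0(x)=\sqrt2\cos x$. Then $v=-\cos2x$ and $\kappa'=1/2$.

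For $\sigma\ge2$, let $\xi,\xi'$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. Let $\Xi$ be the centred Gaussian trigonometric polynomial with covariance $\E\cos(\xi\cdot(x-x'))$. The Gaussian array $\nabla^\sigma\Xi(x)$ has covariance $\E\,\xi^{\otimes\sigma}\otimes\xi^{\otimes\sigma}$. Hence its squared length has mean one and variance
\[
2\E(\xi\cdot\xi')^{2\sigma}\le2(2\sigma-1)!!\,m^{-\sigma}.
\]
Some realization thus has $\ov{(|\nabla^\sigma\Xi|^2-1)^2}=O(m^{-\sigma})$ as $m\to\infty$. For it, $\ov{\Xi^2}=\ov{|\nabla^\sigma\Xi|^2}\to1$, and $e_0=\Xi/(\ov{\Xi^2})^{1/2}$ has $\ov{v^2}=O(m^{-\sigma})$. As $\sigma\ge2$, (\ref{seed}) holds for large $m$. From now on $m$ and $e_0$ are fixed.

\smallskip
\textit{Step 2: polynomials in normalized sums.} Let $n=\lfloor k/m\rfloor$. Our functions will depend on $n$ groups of variables $x_1,\dots,x_n\in\R^m$ and will have period $2\pi\sqrt m$ in each variable. For $1\le j\le m$, let $\iota_j$ be the translation that adds $\pi\sqrt m$ to the $j$th variable of every group. Call a function \emph{even} if every $\iota_j$ preserves it, and \emph{odd} if every $\iota_j$ changes its sign. A frequency of an odd function has the form $m^{-1/2}(l_{ij})$, with integers $l_{ij}$ such that $\sum_il_{ij}$ is odd for each $j$. Therefore \emph{all frequencies of an odd function have length at least one}.

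Extend $e_0$ to an orthonormal basis $e_0,e_1,\dots$ of the real trigonometric polynomials on $\R^m$ with period $2\pi\sqrt m$ and mean zero. We do so by taking the usual basis and rotating it within the span of the frequencies $\{\pm m^{-1/2}\}^m$. A half-period shift of one variable then multiplies each $e_a$ by a sign. Put
\[
Y_a=n^{-1/2}\sum_{i=1}^ne_a(x_i),\qquad Y=(Y_0,Y_1,\dots).
\]
For $1\le j\le\sigma$, the quantity $|\nabla^jY_a|^2=n^{-1}\sum_i|\nabla^je_a(x_i)|^2$ is bounded uniformly in $n$ and $x$. Each $\iota_j$ multiplies each $Y_a$ by a sign that does not depend on $n$. So we may speak of even and odd polynomials in the variables $y_0,y_1,\dots$, and $y_0$ is odd.

We claim that, for any odd polynomials $P$ and $Q$, there are finitely many even polynomials $B_j(P,Q)$, not depending on $n$, such that
\begin{equation}\label{calculus}
\big\langle\nabla^\sigma[P(Y)],\nabla^\sigma[Q(Y)]\big\rangle=\sum_{j\ge0}n^{-j/2}B_j(P,Q)(Y),\qquad B_0(y_0,Q)=\frac{\partial Q}{\partial y_0}.
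\end{equation}
To see this, expand both gradients by the chain rule. Each term corresponds to two partitions $\mathcal P,\mathcal P'$ of $\{1,\dots,\sigma\}$. It is a polynomial in $Y$ times a sum, over the $\sigma$ indices of differentiation, of a product of derivatives of the $Y_a$, with one factor for each part of $\mathcal P$ and of $\mathcal P'$. This sum factorizes over the classes of the finest common coarsening of $\mathcal P$ and $\mathcal P'$.

A derivative of $Y_a$ vanishes if it involves two different groups. So all indices in one class must belong to the same group. A class that contains $l\ge2$ parts of $\mathcal P$ and $\mathcal P'$ in total therefore contributes
\[
n^{-l/2}\sum_{i=1}^n\phi(x_i)=n^{1-l/2}\,\ov\phi+n^{(1-l)/2}\sum_a\ov{\phi e_a}\,Y_a,
\]
where $\phi$ is a trigonometric polynomial that does not depend on $n$. This proves that an expansion of the stated form exists.

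If $P=y_0$, then $\mathcal P$ has one part and $l=1+\#\mathcal P'$. Terms of order $n^0$ then arise only for $\#\mathcal P'=1$. Since $(-\sum_j\partial_j^2)^\sigma e_0=e_0$, integration by parts shows that they add up to
\[
\sum_a\frac{\partial Q}{\partial y_a}\,\ov{\langle\nabla^\sigma e_0,\nabla^\sigma e_a\rangle}=\sum_a\frac{\partial Q}{\partial y_a}\,\ov{e_0e_a}=\frac{\partial Q}{\partial y_0}.
\]
Finally, average the expansion over the group generated by the $\iota_j$. This makes all $B_j$ even, and changes neither the left side nor $\partial Q/\partial y_0$. The claim is proved.

\smallskip
\textit{Step 3: two corrections.} We have
\[
|\nabla^\sigma Y_0|^2=1+n^{-1/2}Z,\qquad Z=n^{-1/2}\sum_{i=1}^nv(x_i).
\]
The function $v$ is invariant under half-period shifts, so $\ov{ve_0}=0$. Thus $Z$ is an even linear form in $Y$ that does not involve $Y_0$. Define the odd polynomials
\[
P_1=-\tfrac12\,y_0Z,\qquad P_2=-\tfrac12\int_0^{y_0}\big(2B_1(y_0,P_1)+B_0(P_1,P_1)\big)\,dy_0,
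\]
and the odd function
\[
G=Y_0+n^{-1/2}P_1(Y)+n^{-1}P_2(Y).
\]
By (\ref{calculus}), the coefficient of $n^{-1/2}$ in $|\nabla^\sigma G|^2$ is $Z+2\,\partial P_1/\partial y_0=0$. The coefficient of $n^{-1}$ is $2B_1(y_0,P_1)+B_0(P_1,P_1)+2\,\partial P_2/\partial y_0=0$.

From now on, let $Y$ be the finite vector of those $Y_a$ that occur in $G$ or in this expansion. For a fixed integer $q\ge1$,
\begin{equation}\label{poly}
\big||\nabla^\sigma G|^2-1\big|\le Cn^{-3/2}(1+|Y|)^q,\qquad|\nabla^j[P_i(Y)]|\le C(1+|Y|)^q,
\end{equation}
where $i=1,2$ and $0\le j\le\sigma$. Under the uniform law on a period, $Y$ is a normalized sum of bounded centred i.i.d.\ vectors. Each of its moments is therefore bounded uniformly in $n$.

\smallskip
\textit{Step 4: the mean square.} Consider the quadratic form
\[
\mathcal E(\phi)=\ov{|\nabla^\sigma\phi|^2}-\ov{\phi^2}=\sum_\xi(|\xi|^{2\sigma}-1)|\hat\phi(\xi)|^2.
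\]
All frequencies of $Y_0$ have length one. So, by (\ref{poly}),
\[
\mathcal E(G)=\mathcal E(G-Y_0)=\frac{\mathcal E(Y_0Z)}{4n}+O(n^{-3/2}).
\]
Write
\[
Y_0Z=\frac1n\sum_{i\ne i'}e_0(x_i)v(x_{i'})+\frac1n\sum_i(e_0v)(x_i).
\]
Since $\ov{e_0}=\ov v=\ov{e_0v}=0$, the terms within each sum are orthogonal. The first part has mean square at most $\ov{v^2}$. The frequencies of $v$ have length at most $2$, so those of the first part have squared length at most $5$. The second part and its $\sigma$th gradient have mean square $O(1/n)$. Hence $\mathcal E(Y_0Z)\le(5^\sigma-1)\ov{v^2}+O(n^{-1/2})$, and
\begin{equation}\label{G2}
\ov{G^2}=\ov{|\nabla^\sigma G|^2}-\mathcal E(G)\ge1-\kappa'/k-Ck^{-3/2}.
\end{equation}

\smallskip
\textit{Step 5: truncation.} Put $A=\delta^{-1/(16q)}\ge1$, so that $A^{2q}\le k^{1/4}$. On the set $\mathcal G=\{|Y|\le2A^2\}$, (\ref{poly}) gives
\begin{equation}\label{good}
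|\nabla^\sigma G|\le1+Ck^{-5/4},\qquad|\nabla^jG|\le C\quad(1\le j\le\sigma),\qquad|G-Y_0|\le Ck^{-1/4}.
\end{equation}
Fix a smooth function $\varphi:\R\to[0,1]$ with $\varphi(-t)=\varphi(t)$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Let $l=16q\sigma$. The derivatives of the power $\varphi^l$ up to order $\sigma$ are bounded by $C\varphi^{l-\sigma}$. For any constant $C_1$ and all $t\in[0,1]$,
\begin{equation}\label{young}
C_1A^{-1}t^{l-\sigma}\le t^l+(C_1/A)^{l/\sigma}=t^l+C_1^{16q}\delta,
\end{equation}
as one sees by comparing $t^\sigma$ with $C_1/A$. Define
\[
\psi(t)=\int_0^t\big(1-\varphi^l(x/A)\big)\,dx,\qquad\chi=1-\varphi^l(|Y|/A^2),\qquad\tilde F=\chi\,\psi(G).
\]
Since $\psi(-t)=-\psi(t)$ and $|Y|$ is even, $\tilde F$ is odd. It is smooth and vanishes outside $\mathcal G$.

We have $|\psi|\le2A$, and $|\psi^{(j)}(t)|\le CA^{-1}\varphi^{l-\sigma}(t/A)$ for $2\le j\le\sigma$. On $\mathcal G$, with $t=\varphi(G/A)$, the bounds (\ref{rules}), (\ref{good}) and (\ref{young}) give
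\[
|\nabla^\sigma\psi(G)|\le(1-t^l)(1+Ck^{-5/4})+CA^{-1}t^{l-\sigma}\le1+Ck^{-5/4}+C\delta.
\]
They also give $|\nabla^j\psi(G)|\le CA$ for $0\le j<\sigma$. Next, with $t=\varphi(|Y|/A^2)$, we have $|\nabla^j\chi|\le CA^{-2}t^{l-\sigma}$ for $1\le j\le\sigma$, because the gradients of the $Y_a$ are bounded. Using (\ref{rules}) and (\ref{young}) again, we get
\[
|\nabla^\sigma\tilde F|\le(1-t^l)(1+Ck^{-5/4}+C\delta)+CA^{-1}t^{l-\sigma}\le1+C_2(k^{-5/4}+\delta)
\]
for a constant $C_2$. Moreover, $|\nabla^j\tilde F|\le CA\le C/\delta$ for $j<\sigma$.

For large $k$, (\ref{good}) shows that $\tilde F=G$ wherever $|Y|\le A/2$. Therefore
\[
\ov{\tilde F^2}\ge\ov{G^2}-(2/A)^{16q}\,\ov{G^2|Y|^{16q}}\ge\ov{G^2}-C\delta.
\]
By (\ref{G2}) and $\kappa'<\kappa$, the function $F=\tilde F/(1+C_2(k^{-5/4}+\delta))$ has all the required properties when $k$ is large. \qed

\medskip
\textit{Proof of Lemma \ref{window}.}
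We first recall the randomized rounding of \cite{KORW}. Let $p(x)=\prod_j2\sin^2(\pi x_j)$ on $[0,1]^k$, and $p=0$ elsewhere. Let $(z_i,t_i)$, $i\ge1$, be i.i.d.\ and uniform on $[0,1)^k\times[0,2^k]$. Say that trial $i$ \emph{accepts} $x$ with label $l\in\Z^k$ if $t_i<p(x-z_i-l)$. At most one label is possible, and acceptance has probability $2^{-k}$. Let $[x]$ be the label at the first trial that accepts $x$. Then $[x+l]=[x]+l$ for $l\in\Z^k$.

A given trial treats $x$ and $x+y$ differently with probability at most $2^{-k}\|p-p(\cdot+y)\|_1$. Looking at the first trial that accepts either point, we obtain
\[
\Pp([x]\ne[x+y])\le\|y\cdot\nabla p\|_1\le2\|y\cdot\nabla\sqrt p\,\|_2=2\pi|y|.
\]
Put $\Omega=\{x:[x]=0\}\subset[0,2]^k$. Almost surely, its integer translates partition $\R^k$ up to a null set, so $\Omega$ has volume one. Let $\xi$ be a standard normal vector, let $t=\delta/\sqrt k$, and put $\Psi(x)=\Pp_\xi(x+t\xi\in\Omega)$. Averaging over the trials shows that, for some realization of $\Omega$,
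\[
\int_\Omega(1-\Psi)=\int_{[0,1)^k}\Pp_\xi([x]\ne[x+t\xi])\,dx\le2\pi t\sqrt k=2\pi\delta.
\]

Fix this realization. Then $\sum_l\Psi(x+l)=1$ for all $x$, and $\Psi$ vanishes at infinity. Further, $\nabla^j\Psi(x)=t^{-j}\E[\mathbf 1_\Omega(x+t\xi)\mathcal H_j(\xi)]$, where $\mathcal H_j$ is the array of Hermite polynomials of degree $j$. For any array $B$ we have $\E\langle B,\mathcal H_j(\xi)\rangle^2\le j!\,|B|^2$. Hence $|\nabla^j\Psi|\le\sqrt{j!}\,t^{-j}$.

Let $w=\psi_0(\Psi)$, where $\psi_0:[0,1]\to[0,1]$ is a fixed smooth function, equal to $0$ on $[0,2/3]$ and to $1$ on $[3/4,1]$. The support of $w$ lies in the compact set $\{\Psi\ge2/3\}$, whose integer translates are disjoint. So $\int w^2\le1$. By Markov's inequality, $w=1$ on a subset of $\Omega$ of volume at least $1-8\pi\delta$. The bounds on derivatives follow from (\ref{rules}). \qed

\medskip
\textit{Proof of Lemma \ref{properties}.}
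(i) The function $f_*$ is a sum of smooth functions with disjoint supports, each with $\sigma$th gradient of length at most one. On the torus, $\int_0^1h(t-x/M)\,dt_j$ does not depend on $x_j$. As $\sum_{x_j}\zeta_j(x_j)=0$, each block satisfies (\ref{orth}).

\smallskip
(ii) Since $|g|\le C\delta^{-1}\lambda^{-\sigma}$,
\begin{equation}\label{blocknorm}
\|\Phi\|_2^2=K^k\|h\|_2^2\le C\delta^{-2}\lambda^{-2\sigma}/J=:\tau\eps^2.
\end{equation}
By (\ref{lambda}), $J\tau\le C\delta^{-2}\sqrt{\nu L}$. Recall that $\nu\le(2R)^k$, $J\ge(c\delta^4R)^k$ and $\delta^{-1}\le D^{1/20}$. With (\ref{RD}), we get for $k\ge6$
\[
\frac{J\tau^3}{L}\le\frac{C\delta^{-6}\nu^{3/2}L^{1/2}}{J^2}\le(C\delta^{-9})^k\Big(\frac{L}{R^k}\Big)^{1/2}\le(CD^{-1/20})^k\to0.
\]
In the same way,
\begin{equation}\label{JL}
\delta^6J/L\ge(c\delta^5D)^k\to\infty.
\end{equation}
In particular, $\tau^3=o(L/J)\to0$.

\smallskip
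(iii) Distinct entries of $\zeta_1$ have correlation $-1/(K-1)$, so $\E(\zeta_1\cdot\zeta_1')^2=K^2/(K-1)\le Ke^\delta$. By disjointness of supports, $(\Phi,\Phi')=(h,h')\prod_j(\zeta_j\cdot\zeta_j')$. With $\Gamma(t)=\E g(t)g(0)$, we obtain
\begin{equation}\label{overlap}
J\E(\Phi,\Phi')^2\le M^ke^{k\delta}\iint w^2(Mt)\,w^2(Mt')\,\Gamma^2(t-t')\,dt\,dt'\le e^{k\delta}\int_{\R^k}\Gamma^2.
\end{equation}
Averaging over $z$ gives
\[
\Gamma=\sum_\xi|\hat F(\xi)|^2\,\Gamma_\xi,\qquad\Gamma_\xi(t)=\E\big[(\lambda\rho)^{-2\sigma}e^{i\lambda\rho\,\xi\cdot Ot}\big].
\]
The vector $\lambda\rho\,O^\top\xi$ is isotropic and has length $\lambda|\xi|e^{-U/k}$. The ball of radius $\lambda|\xi|e^{-x/k}$ has volume $V_k(\lambda|\xi|)^ke^{-x}$. Hence $\Gamma_\xi(t)=\int e^{iy\cdot t}S_\xi(y)\,dy$, where
\[
S_\xi(y)=\frac{\lambda^{-2\sigma}e^{2\sigma x/k}\,p_k(x)\,e^x}{V_k(\lambda|\xi|)^k}\qquad\text{for }|y|=\lambda|\xi|e^{-x/k}.
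\]
By Plancherel's theorem and $|\xi|\ge1$,
\[
\int\Gamma_\xi^2=(2\pi)^k\int S_\xi^2=\frac{\lambda^{-4\sigma}}{\nu|\xi|^k}\int_0^ke^{4\sigma x/k}p_k^2(x)e^x\,dx\le(2+o(1))\frac{\lambda^{-4\sigma}}{\nu},
\]
uniformly in $\xi$. Here the last integral tends to $\int_0^\infty x^2e^{-x}dx=2$ by dominated convergence. As $\sum|\hat F(\xi)|^2=\ov{F^2}\le1$, Minkowski's inequality gives the same bound for $\int\Gamma^2$. Now (iii) follows from (\ref{overlap}) and (\ref{lambda}).

\smallskip
(iv) We have $\E\rho^{-2\sigma}\ge1+2\sigma\E U/k$ and $\E U\to2$. By stationarity and Lemmas \ref{profile} and \ref{window},
\[
\E\|f_*\|_2^2=\frac{\lambda^{-2\sigma}\,\ov{F^2}\,\E\rho^{-2\sigma}\int w^2}{(1+C_0\delta)^2}\ge\lambda^{-2\sigma}\Big(1+\frac{4\sigma-\kappa+o(1)}{k}-C\delta\Big).
\]
Let $r_0^2$ be the right side minus $\delta\lambda^{-2\sigma}$. The variable $\|f_*\|_2^2$ is a sum of $J$ independent terms, each bounded as in (\ref{blocknorm}). By Hoeffding's inequality and (\ref{JL}),
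\[
N\Pp(\|f_*\|_2<r_0)\le\exp(L-c\delta^6J)\to0.
\]
Finally, the second fraction in (\ref{a}) tends to $e^{-2}$. Together with (\ref{lambda}), this gives
\begin{align*}
a^2(r_0)&=(e^{-2}+o(1))\,\frac{\lambda^{-4\sigma}}{\eps^4\nu}\Big(1+\frac{4\sigma-\kappa+o(1)}{k}+O(\delta)\Big)^{2+k/(2\sigma)}\\
&=\alpha^2L\exp\Big(-\frac{\kappa}{2\sigma}+o(1)+O(k\delta)\Big),
\end{align*}
which proves (iv). \qed

\begin{thebibliography}{99}

\bibitem{BMNT}
\textsc{Butucea, C., Mammen, E., Ndaoud, M.} and \textsc{Tsybakov, A. B.}: Variable selection, monotone likelihood ratio and group sparsity, arXiv:2112.15042.

\bibitem{BS}
\textsc{Butucea, C.} and \textsc{Stepanova, N.} (2017): Adaptive variable selection in nonparametric sparse additive models, \textit{Electronic Journal of Statistics} \textbf{11}, 2321--2357.

\bibitem{CD}
\textsc{Comminges, L.} and \textsc{Dalalyan, A. S.} (2012): Tight conditions for consistency of variable selection in the context of high dimensionality, \textit{Annals of Statistics} \textbf{40}, 2667--2696.

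\bibitem{Erm}
\textsc{Ermakov, M. S.} (1990): Minimax detection of a signal in a Gaussian white noise, \textit{Theory of Probability and its Applications} \textbf{35}, 667--679.

\bibitem{HIKLY}
\textsc{Hopkins, M., Impagliazzo, R., Kane, D., Liu, S.} and \textsc{Ye, C.} (2024): Replicability in high dimensional statistics, arXiv:2406.02628.

\bibitem{I93}
\textsc{Ingster, Yu. I.} (1993): Asymptotically minimax hypothesis testing for nonparametric alternatives. I--III, \textit{Mathematical Methods of Statistics} \textbf{2}, 85--114, 171--189, 249--268.

\bibitem{ISt}
\textsc{Ingster, Yu.} and \textsc{Stepanova, N.} (2014): Adaptive variable selection in nonparametric sparse regression, \textit{Journal of Mathematical Sciences} \textbf{199}, 184--201.

\bibitem{IS05}
\textsc{Ingster, Yu.} and \textsc{Suslina, I.} (2005): On estimation and detection of smooth functions of many variables, \textit{Mathematical Methods of Statistics} \textbf{14}, 299--331.

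\bibitem{IS15}
\textsc{Ingster, Yu.} and \textsc{Suslina, I.} (2015): Detection of a sparse variable function, \textit{Journal of Mathematical Sciences} \textbf{206}, 181--196.

\bibitem{Kim}
\textsc{Kim, I.} (2026): High-confidence minimax testing with prescribed errors, arXiv:2606.31593.

\bibitem{KORW}
\textsc{Kindler, G., O'Donnell, R., Rao, A.} and \textsc{Wigderson, A.} (2008): Spherical cubes and rounding in high dimensions, \textit{Proceedings of the 49th IEEE Symposium on Foundations of Computer Science}, 189--198.

\bibitem{KG}
\textsc{Kotekal, S.} and \textsc{Gao, C.} (2023): Minimax signal detection in sparse additive models, arXiv:2304.09398.

\bibitem{LT}
\textsc{Lepski, O. V.} and \textsc{Tsybakov, A. B.} (2000): Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point, \textit{Probability Theory and Related Fields} \textbf{117}, 17--48.

\bibitem{ST}
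\textsc{Stepanova, N.} and \textsc{Turcicova, M.} (2023): Exact variable selection in sparse nonparametric models, arXiv:2310.07677.

\bibitem{ST2}
\textsc{Stepanova, N.} and \textsc{Turcicova, M.} (2025): Adaptive exact recovery in sparse nonparametric models, \textit{Statistical Inference for Stochastic Processes} \textbf{28}.

\end{thebibliography}
\end{document}
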